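# On the Detectability of ML Backdoors That Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pichler et al. proved that no backdoor detector handles all attacks on a large alphabet, and concluded that detectors must be adversary-aware. Their hard attacks, however, need not affect the trained model. We ask whether the impossibility persists for backdoors that work. For a detector that inspects the training set, it does not. For every alphabet, every training algorithm and every fixed poisoning rate $\gamma<1$, a single detector has error at most $\frac{1-\delta}{2}+o(1)$, as the training set size $N$ grows, against all backdoors that raise the attack success rate by $\delta$. In the worst case, full knowledge of the backdoor does no better. This follows from a general reduction that determines what examples of a backdoor are worth to a defender. For any class of attacks, $L$ examples can be replaced by $O(L/\gamma^2)$ additional training samples. If $\gamma<1$ is fixed and $L=o(\sqrt N)$, no additional training samples are needed. Both orders are optimal.

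## 1 INTRODUCTION

A backdoor attacker alters part of a training set so that the resulting model misbehaves on inputs of the attacker's choosing [2]. Pichler et al. [1] cast the detection of such attacks as a hypothesis test between a clean distribution $P_0$ and a mixture $(1-\gamma)P_0+\gamma P_b$. On an infinite alphabet, they showed, a detector that does not know $P_b$ cannot beat a coin flip in the worst case. This holds even if it is given the training set and $P_0$.

The training algorithm plays no part in that proof. The hard $P_b$ is uniform on a long list of random clean samples. As the list grows, a fresh backdoored input becomes nearly independent of the training set, so on average the attacker gains nothing against any algorithm. This suggests a question: *can a backdoor be undetectable and also work?*

An attacker whose backdoor works can recognize a backdoored model by feeding it a backdoored input. The defender has no such input, and does not know which training samples are backdoored. Nor can the defender simply set data aside, since an arbitrary algorithm may learn the backdoor from $N$ samples and miss it with $N-1$. We show that the defender can nevertheless imitate the attacker.

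**Contributions.**

1. *Effective backdoors are detectable:* We find the limiting minimax risk on effective backdoors for all four detector types of [1] (Corollary 1). For fixed $\gamma<1$, access to the training set is as good as full knowledge of the attack.
2. *Removing adversary-awareness:* Any detector that uses $L$ samples of $P_b$ can be converted into one that uses none, at a cost independent of the alphabet and of the class of attacks (Theorem 2).
3. *Matching impossibility results:* The exchange rate $L/\gamma^2$ and the threshold $L\asymp\sqrt N$ are sharp. Effective, undetectable backdoors exist when $\gamma=1$ and when $N^{-1}\ll\gamma\ll N^{-1/2}$ (Theorem 1).
4. *From samples to models:* A detector of backdoored test samples yields a detector of backdoored training sets with the same $N$ and $\gamma$ (Corollary 3).

## 2 THEORETICAL FORMULATION AND RESULTS

### 2.1 Formulating Effective Backdoors

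**Data.** We use the model of [1], summarized in Table 1. The alphabet $\mathcal X$ is any measurable space. A fair bit $J$ decides whether the training set is clean. If $J=1$, each training sample is independently backdoored with probability $\gamma\in(0,1]$.

| Symbol | Description |
|---|---|
| $P_0,\ P_b$ | Clean and backdoor distributions |
| $P_1=(1-\gamma)P_0+\gamma P_b$ | Distribution of poisoned training data |
| $\mathcal D^{(j)}\sim P_j^N$ | Training set when $J=j$ |
| $K\sim\mathrm{Bin}(N,\gamma)$ | Number of backdoored samples in $\mathcal D^{(1)}$ |
| $\mathcal D'\sim P_0^M$ | The defender's clean samples |
| $\mathcal S\sim P_b^L$ | Examples of the backdoor |
| $\mathcal A$ | Training algorithm, possibly randomized |
| $\mathcal P$ | Set of allowed pairs $(P_0,P_b)$ |
| $P[f]$ | Mean of $f$ under $P$ |

*Table 1: Notation.*

**Detectors.** The four types of detector differ in their input:

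- **Type 0:** the model $\mathcal A(\mathcal D^{(J)})$ and $\mathcal D'$.
- **Type 1:** the training set $\mathcal D^{(J)}$ and $\mathcal D'$.
- **Type 2:** $\mathcal D^{(J)}$ and $P_0$.
- **Type 3:** $\mathcal D^{(J)}$, $P_0$ and $P_b$.

Detectors may be randomized, and each type can simulate the previous ones. The *risk* of a detector is the probability that its output differs from $J$. It is *$\alpha$-error* if its risk is at most $\alpha$ for every pair in $\mathcal P$. The impossibility theorem of [1] holds for every $M$, and we likewise allow any finite $M$.

**Effect.** Fix a score $s(\theta,x)\in[0,1]$, known to the defender, that measures how well model $\theta$ conforms to sample $x$. For a classifier and $x=(z,y)$, the usual score is $\mathbb 1\{\theta(z)=y\}$. Its mean under $P_b$ is the attack success rate.

**Definition 1.** With $X\sim P_b$ independent of the training data, the *effect* of a backdoor is
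$$\mathrm{Eff}(P_0,P_b)=\mathbb E\,s(\mathcal A(\mathcal D^{(1)}),X)-\mathbb E\,s(\mathcal A(\mathcal D^{(0)}),X).$$
We write $\mathcal P_\delta$ for the set of all pairs with effect at least $\delta$.

**Definition 2.** An *$L$-aware* detector of Type 1 or 2 additionally receives an independent sample $\mathcal S\sim P_b^L$, whatever the value of $J$. Detectors without this input are called *ordinary*.

*Remark 1.* Consider the 1-aware detector that trains a model $\theta$ and outputs 1 with probability $s(\theta,\mathcal S)$. Its risk is $\frac12(1-\mathrm{Eff})$, so it is $\frac{1-\delta}2$-error on $\mathcal P_\delta$. Conversely, every 1-aware detector that uses only the training set and $\mathcal S$ has this form, with $\mathcal A$ storing its input.

### 2.2 (In)feasibility of Detecting Effective Backdoors

#### 2.2.1 Impossibility

We begin with the limits that any positive result must respect.

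**Theorem 1.** *Let $\varepsilon\in(0,\frac12)$. Each of the following holds on a suitable finite alphabet with $P_0$ uniform. The aware detectors use only the training set and $\mathcal S$.*

*(a) For all $N,\gamma$, there are $\mathcal A$, $s$ and a set of pairs with effect at least $\Pr\{K\ge2\}-\varepsilon$ on which every Type 0 detector has worst-case risk at least $\frac12$.*

*(b) For all $N,\gamma$ and integers $1\le L\le d$, there is a set $\mathcal P$ on which an $L$-aware detector has risk at most $\frac12\Pr\{K\le d-L\}+\varepsilon$, while every ordinary Type 2 detector has worst-case risk at least $\frac12\Pr\{K\le d\}-\varepsilon$.*

*(c) There is $c=c(\varepsilon)>0$ such that, whenever*
$$\frac{L}{c\gamma}\le N\le\frac{cL}{\gamma^2},$$
*some set $\mathcal P$ admits an $\varepsilon$-error $L$-aware detector with $N$ training samples, while every ordinary Type 2 detector with $2N$ training samples has worst-case risk at least $\frac12-\varepsilon$.*

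By Remark 1, the case $L=1$ gives almost perfectly effective, almost undetectable backdoors in two regimes:

- for $\gamma=1$, by (b) with $d=N$;
- for $N^{-1}\ll\gamma\ll N^{-1/2}$, by (c).

#### Illustrative Example

Let clean samples be uniform points in the plane over a large finite field. Let backdoored samples lie on the graph of a secret random polynomial of degree less than $d$. Any $d$ backdoored points look clean, but $d+1$ of them are recognizably dependent.

A model that stores its training set therefore recognizes a fresh backdoored input when $K\ge d$, while the defender notices the attack when $K\ge d+1$. The attacker succeeds unseen only if $K=d$. For $\gamma=1$ this can be arranged with certainty. For fixed $\gamma<1$ it has probability $O(N^{-1/2})$. We show next that fluctuations of $K$ protect the defender in every problem.

#### 2.2.2 Achievability

For $\varepsilon\in(0,\frac12]$, set
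$$m=\big\lceil 8\ln(1/\varepsilon)\big\rceil\cdot\left\lceil\frac{2^{13}L}{\gamma^2\varepsilon^2}\right\rceil. \tag{1}$$
The main step is to notice, from mixed data alone, that a given function of $L$ samples separates $P_b$ from $P_0$.

**Lemma 1.** *For every measurable $f:\mathcal X^L\to[0,1]$ there is a test on $m$ suspect samples with the following properties for all $(P_0,P_b)$.*

1. *On $P_0^m$ it fires with probability at most $\varepsilon$.*
2. *If $|P_b^L[f]-P_0^L[f]|\ge\varepsilon$, then on $P_1^m$ it fires with probability at least $1-\varepsilon$.*

*The test uses a finite number of clean samples that depends only on $L,\gamma,\varepsilon$.*

A block of $L$ suspect samples is entirely backdoored only with probability $\gamma^L$, and $f$ may be blind to all other blocks. Even so, (1) is linear in $L$.

**Theorem 2.** *Let $\mathcal X$ and $\mathcal P$ be arbitrary and $l\in\{1,2\}$. Suppose that an $\alpha$-error $L$-aware Type $l$ detector exists for $N$ training samples.*

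*(a) There is an ordinary $(\alpha+5\varepsilon)$-error Type $l$ detector for $N+m$ training samples.*

*(b) If $\gamma<1$, there is an ordinary Type $l$ detector for $N$ training samples whose risk on $\mathcal P$ is at most*
$$\alpha+5\varepsilon+\frac m2\sqrt{\frac{\gamma}{(1-\gamma)N}}. \tag{2}$$

*The number of clean samples needed depends only on $N,L,\gamma,\varepsilon$ and the number used by the aware detector.*

Put $\xi=L/\sqrt{\gamma^3(1-\gamma)N}$. For $\xi\le\frac18$, the choice $\varepsilon=\xi^{1/3}$ bounds (2) by
$$\alpha+O\big(\xi^{1/3}\log(1/\xi)\big), \tag{3}$$
with an absolute constant.

We can now answer the opening question. Let $\alpha_l(N,\gamma,\delta)$ be the supremum, over all $\mathcal X$, $\mathcal A$ and $s$, of the minimax risk of ordinary Type $l$ detectors on $\mathcal P_\delta$.

**Corollary 1.** *For fixed $\delta\in(0,1)$ and $\gamma\in(0,1]$, the limit of $\alpha_l(N,\gamma,\delta)$ as $N\to\infty$ is given by Table 2.*

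| | Type 0 | Type 1 | Type 2 | Type 3 |
|---|---|---|---|---|
| $\gamma<1$ | $1/2$ | $(1-\delta)/2$ | $(1-\delta)/2$ | $(1-\delta)/2$ |
| $\gamma=1$ | $1/2$ | $1/2$ | $1/2$ | $(1-\delta)/2$ |

*Table 2: Limiting minimax risk against backdoors of effect at least $\delta$.*

Some further cases deserve mention.

- *Small but reliable effects.* Fix $\gamma<1$ and a level $a$. Suppose that the attack success rate is at most $a$ on a clean model and at least $a+\delta$ on a backdoored one, each with probability $1-o(1)$. Averaging $L\gg\delta^{-2}$ scores gives an aware detector of vanishing risk. By (3), an ordinary detector has vanishing risk whenever $\delta\gg N^{-1/4}$.
- *Vanishing poisoning rates.* By (3), the value $\frac{1-\delta}2+o(1)$ remains achievable when $N^{-1/3}\ll\gamma\le\frac12$.
- *Withheld data.* If $o(N)$ further samples from the suspect source are available, Theorem 2(a) achieves this value for all $\gamma\gg N^{-1/2}$. By Theorem 1(c), this threshold is sharp.
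- *Computation.* For $L=1$, the test in Lemma 1 can be a comparison of two sample means. The detector then treats $\mathcal A$ as a black box and trains $O(\varepsilon^{-2}\log\frac1\varepsilon)$ models. For large $L$ our test is not efficient.

#### 2.2.3 The Value of Adversary-Awareness

Theorems 1(c) and 2(a) show that, for fixed small $\varepsilon$ and all small $\gamma$, $L$ examples of the backdoor are worth $\Theta(L/\gamma^2)$ training samples in the worst case.

For a training set of fixed size there is a threshold. Fix Type 1 or Type 2. Let $\Gamma(N,L,\gamma)$ be the supremum, over all $\mathcal X$ and $\mathcal P$, of the ordinary minimax risk minus the $L$-aware minimax risk.

**Corollary 2.** *For fixed $\gamma\in(0,1)$ and $N\to\infty$,*
$$\Gamma(N,L,\gamma)\to\begin{cases}0&\text{if } L/\sqrt N\to0,\\ \frac12&\text{if } L/\sqrt N\to\infty.\end{cases}$$

Below $\sqrt N$, examples of the backdoor give no asymptotic advantage against any class of attacks. Above $\sqrt N$, they can turn a coin flip into near-certain detection.

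### 2.3 Generalizing to Sample Backdoor Detection

In sample backdoor detection [1], the detector also receives a test sample, drawn from $P_0$ if $I=0$ and from $P_b$ if $I=1$. It must output $I$. Let $\pi$ be the smaller of $\Pr\{J=I=0\}$ and $\Pr\{J=I=1\}$, and assume $\pi>0$. In [1], such a detector is converted into a detector of backdoored training sets with poisoning rate $1$ and size $N+1$. Our method preserves both parameters.

**Corollary 3.** *Let $\gamma<1$ and take $m$ from (1) with $L=1$. An $\alpha$-error sample detector of Type $l\in\{1,2\}$ yields an ordinary Type $l$ detector, for the same $N$, $\gamma$ and $\mathcal P$, with risk at most*
$$\frac{\alpha}{2\pi}+\varepsilon+\frac m2\sqrt{\frac{\gamma}{(1-\gamma)N}}.$$

## 3 RELATED WORKS

**Effective and undetectable backdoors.** The thesis that effectiveness forces detectability was put forward by Gallagher et al. [3], who analyze a conformal test against trigger attacks on labeled data. Our results concern the minimax risk in the model of [1], with arbitrary algorithms and scores. There the thesis needs conditions, as Theorem 1 shows. Manoj and Blum [4] relate filtering of backdoored samples to robust generalization. Khaddaj et al. [5] argue that, without information on the clean distribution, backdoors cannot be told apart from natural features. The undetectable backdoors of [6, 7] are planted by a malicious trainer and hidden from a defender who inspects the model, which is closest to Type 0.

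**Testing with samples of the alternative.** Aware detection is a form of likelihood-free hypothesis testing. For $\gamma=1$, Gerber and Polyanskiy [8] show that this problem is equivalent to two-sample testing, up to constant factors, when the suspect sample is at least as large as the labeled ones. Gerber et al. [9] introduce the mixture version and bound its sample complexity for classes separated in a kernel distance. Theorem 2 covers every class and every mixture weight. Its cost in suspect samples is additive in part (a) and zero in part (b).

**Evaluating algorithms.** Luo and Barber [10] show that black-box inference on an algorithm's risk at sample size $N$ requires many times $N$ samples. We avoid this obstacle by using clean data and the mixture structure.

**Techniques.** Padding a sample and shuffling it is the sample amplification idea of Axelrod et al. [11]. Lemma 2 is a special case of the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen [12], a tool that Liu, van Handel and Verdú [13] applied to converses in hypothesis testing. We combine it with Hoeffding's decomposition [14]. The lower bounds use Shamir's secret sharing [15] and the standard second-moment method [16].

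## 4 CONCLUSIONS

For a defender with the training set and enough clean data, the alphabet size is no obstacle to detecting backdoors that work. What matters is the poisoning rate and access to the data behind the model.

The results have limits. Our detectors use more clean samples than there are training samples. Theorem 2(b) relies on independent poisoning, as in [1], since an attacker who fixes $K=d$ in the polynomial example escapes it. Finally, when no suspect data is withheld from training, we have not determined the minimax risk for $\gamma$ between $N^{-1/2}$ and $N^{-1/3}$.

## A Proofs

### Proof of Theorem 1

In each construction $P_b$ is indexed by a secret $\omega$ from a finite set. Let $\bar P$ be the law of the backdoored training set when $\omega$ is uniform, and $Q$ the law of the clean one. Averaging over $\omega$ shows that every ordinary Type 2 detector has worst-case risk at least $\frac12(1-\mathrm{TV}(\bar P,Q))$.

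**(a)** Let $\mathcal X=[q]=\{1,\dots,q\}$ and let $P_b$ be the point mass at $\omega$. The algorithm outputs a most frequent symbol, breaking ties uniformly, and $s(\theta,x)=\mathbb 1\{\theta=x\}$.

If $K\ge2$ and the clean training samples are distinct, then $\theta=\omega$. A clean model equals $\omega$ with probability $1/q$. The effect is thus at least $\Pr\{K\ge2\}-(N^2+1)/q$, and we take $q$ large. For uniform $\omega$, symmetry makes $\theta$ uniform and independent of $\mathcal D'$ under both hypotheses. Every Type 0 detector therefore has average risk $\frac12$.

**(b)** Let $\mathcal X=\mathbb F_q^2$, and let $P_b$ be uniform on the graph of a polynomial $\omega$ of degree less than $d$. The aware detector fires if some $d+1$ of its $N+L$ points lie on one such graph. When $J=1$, it misses only if $K\le d-L$.

Let $J=0$. Except with probability $(N+L)^2/q$, all first coordinates are distinct. Since $L\le d$, any $d+1$ of the points include a clean one. That point lies on the graph determined by the other $d$ with probability $1/q$. The false alarm probability is therefore at most $((N+L)^2+2^{N+L})/q$.

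For the lower bound, let $E$ be the event that the first coordinates in the training set are distinct. These coordinates are uniform and independent of which samples are backdoored. The values of a uniform $\omega$ at $d$ or fewer distinct points are independent and uniform. Hence $\bar P\ge\Pr\{K\le d\}\,Q(\cdot\cap E)$, and
$$1-\mathrm{TV}(\bar P,Q)\ge\Pr\{K\le d\}-N^2/q.$$
Taking $q$ large proves the claim.

**(c)** Put
$$\lambda=\lceil1/\varepsilon\rceil,\qquad n=\lambda L^2,\qquad q=\left\lceil\frac{64\lambda^2L}{\gamma^2N}\right\rceil,$$
and assume $c\le1/(32\lambda^2)$. Then $q\ge64\lambda^2/c\ge2$. Let $\mathcal X=[n]\times[q]$, and let $P_b$ be uniform on the graph of a function $\omega:[n]\to[q]$.

The aware detector counts the training samples that equal an entry of $\mathcal S$. The entries of $\mathcal S$ are distinct except with probability $L^2/(2n)\le\varepsilon/2$. When they are distinct, the count is binomial, with mean $\mu$ if $J=0$ and $\mu+\Delta$ if $J=1$, where
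$$\mu=\frac{N}{\lambda Lq},\qquad \Delta=\frac{\gamma N}{\lambda L}\Big(1-\frac1q\Big)\ge\frac{\gamma N}{2\lambda L}.$$
With threshold $\mu+\Delta/2$, Chebyshev's inequality bounds each conditional error by
$$\frac{4(\mu+\Delta)}{\Delta^2}\le\frac{16\lambda L}{\gamma^2Nq}+8\lambda c\le\frac1{4\lambda}+\frac1{4\lambda}\le\frac\varepsilon2.$$
So the detector is $\varepsilon$-error.

Now consider $2N$ training samples. Two independent secrets agree in $Z\sim\mathrm{Bin}(n,1/q)$ places. The inner product in $L^2(P_0)$ of their densities $dP_1/dP_0$ is $1+\gamma^2(qZ/n-1)$. With $u=2N\gamma^2q/n\le256\lambda/L$, we get
$$1+\chi^2(\bar P\|Q)=\mathbb E\big(1+\gamma^2(qZ/n-1)\big)^{2N}\le\mathbb E\,e^{u(Z-n/q)}\le e^{\frac nq(e^u-1-u)}\le e^{nu^2e^u/(2q)}.$$
Here $nu^2e^u\le256^2\lambda^3e^{256\lambda}$ and $1/q\le c$. For $c$ small enough in terms of $\varepsilon$, this gives $\mathrm{TV}(\bar P,Q)\le\sqrt{\chi^2(\bar P\|Q)}\le\varepsilon$. ∎

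### Proof of Lemma 1

It suffices to construct a test on $n=\lceil2^{13}L/(\gamma\varepsilon)^2\rceil$ samples with both error probabilities at most $\frac14$. By Hoeffding's inequality, a majority vote over $\lceil8\ln(1/\varepsilon)\rceil$ independent blocks then errs with probability at most $\varepsilon$. Symmetrizing $f$ changes neither of its means, so we assume that $f$ is symmetric.

**The statistic.** Let $Z_1,\dots,Z_L$ be independent clean samples. For $1\le d\le L$, define
$$f_d(x_1,\dots,x_d)=\sum_{C\subseteq[d]}(-1)^{d-|C|}\,\mathbb E f(x_C,Z_1,\dots,Z_{L-|C|}). \tag{4}$$
Möbius inversion gives
$$f(x)=P_0^L[f]+\sum_{\emptyset\ne A\subseteq[L]}f_{|A|}(x_A). \tag{5}$$
Each $f_d$ is *degenerate*: integrating its $i$-th argument against $P_0$ gives zero, because the terms $C$ and $C\cup\{i\}$ in (4) cancel. Both facts hold at every point, which matters because $P_b$ may be singular with respect to $P_0$. Degeneracy makes the terms of (5) orthogonal, so
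$$\sum_{d=1}^L\binom Ld P_0^d[f_d^2]=\mathrm{Var}_{P_0^L}(f)\le\tfrac14. \tag{6}$$

Let $k_0=\lceil\gamma n/2\rceil\ge2L$. For $y\in\mathcal X^n$, put
$$S_d(y)=\sum_{A\subseteq[n],\,|A|=d}f_d(y_A),\qquad c_d=2^d\frac{\binom Ld}{\binom{k_0}d},\qquad \phi(y)=\Big(\sum_{d=1}^L2^dc_d^2S_d(y)^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $\phi\ge\sum_dc_d|S_d|$.

Given the suspect samples $X\in\mathcal X^n$, form $Y$ by independently replacing each coordinate, with probability $\frac12$, by a fresh clean sample. Our statistic is
$$\Psi(X)=\mathbb E[\phi(Y)^2\mid X].$$

Expand each square using two independent copies of the $Z_i$ in (4). This writes $\Psi(X)$ as the mean of a variable computable from $X$, $n$ coin flips and $n+2L$ clean samples. The variable is bounded in terms of $L,\gamma,\varepsilon$ alone.

Let $\tau=\varepsilon^2/96$. Averaging finitely many copies gives an estimate $\hat\Psi$ with $\Pr\{|\hat\Psi-\Psi|>\tau\mid X\}\le\frac1{16}$, uniformly in $f$ and $P_0$. The test fires if $\hat\Psi>2\tau$.

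**Clean data.** Here $Y\sim P_0^n$, and orthogonality gives $\mathbb E S_d(Y)^2=\binom ndP_0^d[f_d^2]$. Since $d\le L\le k_0/2$,
$$8^d\frac{\binom Ld\binom nd}{\binom{k_0}d^2}\le\Big(8\cdot\frac L{k_0}\cdot\frac{2n}{k_0}\Big)^d\le\Big(\frac{64L}{\gamma^2n}\Big)^d\le\frac{\varepsilon^2}{128}.$$
Together with (6), this yields $\mathbb E\Psi\le\varepsilon^2/512$. By Markov's inequality, the test fires with probability at most $\frac1{16}+\Pr\{\Psi>\tau\}\le\frac1{16}+\frac3{16}=\frac14$.

**Backdoored data.** Let $B\subseteq[n]$ be the set of backdoored positions and $k=|B|$. For $k\ge k_0$, let
$$U=\binom kL^{-1}\sum_{A\subseteq B,\,|A|=L}f(X_A).$$
Given $B$, this is a U-statistic with mean $P_b^L[f]$. The variance of a U-statistic of order $L$ on $k$ samples is at most $L/k$ times that of its kernel [14], hence at most $L/(4k)$. By Chebyshev's inequality, applied to $k$ and to $U$, the event
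$$k\ge k_0\quad\text{and}\quad|U-P_0^L[f]|\ge\varepsilon/2 \tag{7}$$
fails with probability at most $\frac4{\gamma n}+\frac{2L}{\gamma n\varepsilon^2}\le\frac1{16}$.

Condition from now on on values of $B$ and $X_B$ that satisfy (7). Write $V_d=\sum_{A\subseteq B,\,|A|=d}f_d(X_A)$. Averaging (5) gives
$$U-P_0^L[f]=\sum_{d=1}^L\frac{\binom Ld}{\binom kd}V_d.$$
The coordinates of $Y$ are independent, and those outside $B$ have law $P_0$. By degeneracy, $\mathbb E S_d(Y)=2^{-d}V_d$. Since $k\ge k_0$,
$$\mathbb E\phi(Y)\ge\sum_{d=1}^L\frac{\binom Ld}{\binom{k_0}d}|V_d|\ge|U-P_0^L[f]|\ge\frac\varepsilon2.$$

It remains to turn this bound on a mean into a bound that holds with high probability. Let $u(Y_{B^c})$ be the average of $\phi(Y)$ over $Y_B$, so that $\mathbb Eu\ge\varepsilon/2$. By Jensen's inequality,
$$\Psi(X)\ge\mathbb E[u(Y_{B^c})^2\mid X_{B^c}].$$
The coordinates of $X_{B^c}$ are independent with law $P_0$, so Lemma 2 gives
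$$\Pr\{\Psi\le3\tau\}\le\frac{3\tau}{(\varepsilon/2)^2}=\frac18.$$
Removing the conditioning and adding the estimation error, the test misses with probability at most $\frac18+\frac1{16}+\frac1{16}=\frac14$. ∎

For $L=1$ there is a simpler test. Fire if the averages of $f$ over the $m$ suspect samples and over $m$ clean samples differ by at least $\gamma\varepsilon/2$. By Hoeffding's inequality, each error probability is at most $2e^{-m\gamma^2\varepsilon^2/8}\le\varepsilon$.

### Proof of Theorem 2

**(a)** Let $W$ denote the aware detector's training set, clean samples and any random seed, and write $W^{(j)}$ for $W$ under $J=j$. Let $h(W,\mathcal S)$ be the probability that the detector outputs 1. For Type 2, $h$ may also depend on $P_0$, and the new detector draws its own clean samples.

Fix a pair in $\mathcal P$. With $\mathcal S\sim P_b^L$ and $\mathcal S'\sim P_0^L$, set
$$a_j=\mathbb E\,h(W^{(j)},\mathcal S),\qquad\eta=\mathbb E\,h(W^{(0)},\mathcal S').$$
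By assumption $a_0+1-a_1\le2\alpha$. In particular $a_0\le2\alpha$.

**The detector.** Form $W$ from the first $N$ training samples, and call the remaining $m$ samples $\mathcal H$. Let $r=\lceil\ln(6/\varepsilon)/(2\varepsilon^2)\rceil$. From clean data, form independent copies $W_1,\dots,W_r$ of $W^{(0)}$ and $\mathcal S'_0,\dots,\mathcal S'_r$ of $\mathcal S'$. Define
$$f=h(W,\cdot),\qquad\hat f=\frac1r\sum_{i=1}^rh(W_i,\cdot),\qquad\hat\eta=\frac1r\sum_{i=1}^rh(W_i,\mathcal S'_i).$$
Output 1 if any of the following alarms is raised. Each test uses fresh clean samples.

1. The test of Lemma 1 for $\hat f$ fires on $\mathcal H$.
2. The test of Lemma 1 for $f$ fires on $\mathcal H$.
3. We have $\hat\eta\le2\alpha+4\varepsilon$, and a coin with bias $f(\mathcal S'_0)$ shows heads.

Given $J$, both functions are independent of $\mathcal H$, so Lemma 1 applies conditionally on them.

**Analysis.** Let $G$ be the event that
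$$|P_0^L[\hat f]-\eta|\le\varepsilon,\qquad|P_b^L[\hat f]-a_0|\le\varepsilon,\qquad|\hat\eta-\eta|\le\varepsilon.$$
Each condition concerns an average of $r$ independent variables in $[0,1]$. By Hoeffding's inequality, $\Pr(G)\ge1-\varepsilon$. The event $G$ is independent of $(W,\mathcal H,\mathcal S'_0)$.

If $J=0$, alarm 3 has probability $\eta\Pr\{\hat\eta\le2\alpha+4\varepsilon\}$. This is at most $\eta$, and it is at most $\varepsilon$ when $\eta>2\alpha+5\varepsilon$. The false alarm probability is therefore at most
$$2\varepsilon+\min\{\eta,\ 2\alpha+5\varepsilon\}. \tag{8}$$
For $J=1$ we distinguish two cases.

*Case $\eta\ge a_0+3\varepsilon$.* On $G$ we have $P_0^L[\hat f]-P_b^L[\hat f]\ge\varepsilon$, so alarm 1 is missed with probability at most $2\varepsilon$. With (8), the two errors sum to at most $2\alpha+9\varepsilon$.

*Case $\eta<a_0+3\varepsilon$.* On $G$ we have $\hat\eta\le2\alpha+4\varepsilon$. Condition on $G$ and $W$. If $P_b^L[f]-P_0^L[f]\ge\varepsilon$, alarm 2 has probability at least $1-\varepsilon$. Otherwise alarm 3 has probability $P_0^L[f]>P_b^L[f]-\varepsilon$. Either way, an alarm is raised with probability at least $P_b^L[f]-\varepsilon$.

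The mean of $P_b^L[f]$ is $a_1$, so the miss probability is at most $1-a_1+2\varepsilon$. By (8), the false alarm probability is at most $a_0+5\varepsilon$. The sum is at most $2\alpha+7\varepsilon$.

In both cases the risk is at most $\alpha+5\varepsilon$.

**(b)** Add $m$ fresh clean samples to the training set, shuffle uniformly, and run the detector from (a). By Lemma 3, the false alarm probability is unchanged, and the miss probability grows by at most $m\sqrt{\gamma/((1-\gamma)N)}$. This gives (2). ∎

### Proof of Corollary 1

Guessing achieves risk $\frac12$. A Type 3 detector can sample $\mathcal S$ itself, so it achieves $\frac{1-\delta}2$ by Remark 1. For $\gamma<1$, Remark 1 and (3) give $\frac{1-\delta}2+o(1)$ for Types 1 and 2, uniformly in $\mathcal X,\mathcal A,s$.

The lower bounds for the entries $\frac12$ follow from Theorem 1(a), and from Theorem 1(b) with $\gamma=L=1$ and $d=N$.

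For the other entries, let $\mathcal X=\{0,1\}$ and let $P_0$ be the point mass at 0. Let $P_b$ be Bernoulli($p$) with $1-(1-\gamma p)^N=\delta$, which is possible for large $N$. Let $\mathcal A$ output the largest sample, and let $s(\theta,x)=\theta$. Both the effect and $\mathrm{TV}(P_0^N,P_1^N)$ equal $\delta$. Hence every detector has risk at least $\frac{1-\delta}2$. ∎

### Proof of Corollary 2

We always have $0\le\Gamma\le\frac12$, and the first limit follows from (3).

For the second, an aware detector may discard examples. Apply Theorem 1(b) with $L'=\min\{L,\lfloor\gamma N\rfloor\}$ examples and $d=\lfloor\gamma N+L'/2\rfloor\ge L'$. By Chebyshev's inequality, both $\Pr\{K\le d-L'\}$ and $\Pr\{K>d\}$ are at most $N/L'^2$, which tends to 0. ∎

### Proof of Corollary 3

Let $h(W,x)$ be the probability that the sample detector outputs 1 on test sample $x$. In the notation of the proof of Theorem 2, its error probability is $\eta$ when $J=I=0$ and $1-a_1$ when $J=I=1$. Thus $\eta+1-a_1\le\alpha/\pi$.

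Use only alarms 2 and 3, and drop the condition on $\hat\eta$. The false alarm probability is at most $\eta+\varepsilon$. The argument of the second case above bounds the miss probability by $1-a_1+\varepsilon$. Lemma 3 removes the $m$ additional training samples. ∎

## B Auxiliary Results

**Lemma 2** (special case of [12]). *Let $X\sim P^n$. Obtain $Y$ by independently resampling each coordinate from $P$ with probability $\frac12$. For bounded measurable $u,v$,*
$$\mathbb E[u(Y)^2v(X)^2]\ge P^n[u]^2\,P^n[v]^2. \tag{9}$$
*Consequently, if $P^n[u]\ne0$, then for every $t>0$,*
$$\Pr\big\{\mathbb E[u(Y)^2\mid X]\le t\big\}\le t/P^n[u]^2.$$

*Proof.* The case $n=0$ is trivial. For $n=1$ we may assume $P[u]=P[v]=1$, since (9) is homogeneous and is trivial if either mean vanishes. Let $w$ be the product of the two standard deviations. Then
$$P[u^2v^2]\ge2P[uv]-1\ge1-2w,\qquad P[u^2]P[v^2]\ge1+2w.$$
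The left side of (9) is the average of $P[u^2v^2]$ and $P[u^2]P[v^2]$, so it is at least 1.

For $n>1$, condition on the first $n-1$ pairs $(X_i,Y_i)$ and apply the case $n=1$. This replaces $u$ and $v$ by their averages over the last coordinate, and induction gives (9).

Finally, let $v$ be the indicator of the event in question and $p$ its probability. Then (9) gives $tp\ge P^n[u]^2p^2$. ∎

**Lemma 3** (padding, after [11]). *Let $\gamma<1$. Add $m$ independent clean samples to $\mathcal D^{(j)}$ and shuffle uniformly. For $j=0$ the result has law $P_0^{N+m}$. For $j=1$ its law is within total variation distance $m\sqrt{\gamma/((1-\gamma)N)}$ of $P_1^{N+m}$.*

*Proof.* The case $j=0$ is immediate. For $j=1$, the padded set contains $K$ backdoored samples. A draw from $P_1^{N+m}$ contains $K+K'$ of them, with $K'\sim\mathrm{Bin}(m,\gamma)$ independent of $K$. Given the count, the two datasets have the same law. Their distance is therefore at most
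$$\mathrm{TV}(K,K+K')\le\mathbb E[K']\,\mathrm{TV}(K,K+1)=\gamma m\max_k\Pr\{K=k\},$$
by the triangle inequality and unimodality of the binomial distribution.

Let $\sigma^2=N\gamma(1-\gamma)$. Since $|1-\gamma+\gamma e^{it}|^2=1-4\gamma(1-\gamma)\sin^2(t/2)$, Fourier inversion gives
$$\max_k\Pr\{K=k\}\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2t^2/\pi^2}\,dt\le\frac1\sigma.$$
The resulting bound $\gamma m/\sigma$ is the one claimed. ∎
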